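\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A Finite-Time RNNs-based Algorithm with Bounded Speed for Nonsmooth Partial-Consensus Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies decentralized-partial-consensus optimization with private inequality and set constraints. Xia, Liu, Qiu, Ruan and Cao showed that interconnected recurrent neural networks (RNNs) solve this problem asymptotically under convexity and Slater's condition. We design a time-invariant network that reaches an exact solution in finite time under weaker hypotheses. The data may be nonsmooth, and no strong convexity, error bound or uniqueness is assumed. Each agent moves at speed at most one, uses no global parameter, and detects termination locally. Its activation function is the projection onto a private epigraph. The settling time lies between $R/\sqrt N$ and $C(1+R)$, where $N$ is the number of agents, $R$ is the initial distance to the optimal primal-dual states, and $C$ depends only on the dimensions and the graph. An example shows that no bounded-speed rescaling of the earlier network has such a bound.
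\end{abstract}

\begin{IEEEkeywords}
Decentralized-partial-consensus optimization, finite-time convergence, nonsmooth analysis, recurrent neural networks (RNNs), self-contracted curves.
\end{IEEEkeywords}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private costs by communicating over a graph \cite{NO}. In many applications the agents also have private constraints and decision vectors of different dimensions, and they must agree only on some components. Xia \emph{et al.} \cite{Xia} call this decentralized-partial-consensus optimization (DPCO).

Recurrent neural networks (RNNs) have served as continuous-time solvers since \cite{TH}, and interconnected RNNs and related projected flows handle distributed nonsmooth problems \cite{LYW,ZYH}. The main theorem of \cite{Xia} states that, under convexity and Slater's condition, a primal-dual network for DPCO has bounded states and converges to a solution as $t\to\infty$. Its gain is computed from the largest Laplacian eigenvalue, and no rate is given. For related flows, the known rates include an ergodic $O(1/t)$ bound \cite{CLXH}, exponential convergence under stronger convexity assumptions \cite{LZLH}, and $o(t^{-2})$ for inertial dynamics with differentiable costs and linear constraints \cite{HHXF}. All these results are asymptotic.

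Convergence in finite time has required more of the problem. Subgradient networks achieve it for sharp minima and piecewise-linear programs \cite{FNQ,LW}. Normalized and fractional-power flows achieve it under a nondegenerate Hessian, gradient dominance or strong monotonicity \cite{Cortes,RB,GP,GBGB}. The distributed result closest to ours is that of Lin, Ren and Farrell \cite{LRF}. They treat general convex costs by estimating the average gradient, but the costs must be differentiable and any constraint set must be common to all agents. One can always compress $[0,\infty)$ into a finite interval by a gain that blows up, as in prescribed-time control \cite{SWHK}, but this alone gives no bound on the velocities. To the best of our knowledge, no distributed algorithm with a bounded right-hand side was known to solve general nonsmooth convex problems with private constraints in finite time.

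We build on three known ideas. First, a network can descend an energy made of the duality gap and the infeasibilities, as was done for linear and quadratic programs in \cite{Leung}. Second, normalizing a gradient flow parametrizes it by arc length \cite{Cortes,MSK}. Third, bounded gradient curves of convex functions in finite dimensions have finite length \cite{MP,DDDL}. The difficulty in a network is that no agent knows the norm of the full gradient. If each agent normalizes its own block, the direction of motion changes and the length estimates no longer apply.

The contributions of this note are the following.
\begin{enumerate}
\item DPCO is reduced to the minimization of a smooth convex energy whose gradient is computed by exchanges between neighbors. One scalar neuron per agent normalizes this gradient without any global information.
\item The asymptotic convergence in \cite[Theorem 2]{Xia} is improved to exact convergence in finite time, for a larger class of problems and under a unit speed limit. The bound on the settling time depends on the costs and constraints only through the initial distance $R$, and its order is optimal for $R\ge1$.
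\end{enumerate}
The price is a more expensive local activation function, which is discussed in Remark \ref{rem:cost}.

Section II collects the preliminaries, including a length estimate for perturbed descent curves. Section III presents the algorithm and proves its convergence. Section IV compares it with earlier designs on two examples, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\col[\cdot]$ for a stacked vector. The agents $1,\dots,N$ communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ is given by $(L\tau)_i=\sum_ja_{ij}(\tau_i-\tau_j)$. The set $\mathcal N_i$ consists of $i$ itself and its neighbors. If the graph is connected, the range of $L$ is the set of vectors with zero sum. For a vector $y$, let $\sat(y)=y/\max\{1,\|y\|\}$.

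\subsection{Partial-consensus matrix}

Agent $i$ has a variable $x_i\in\R^{n_i}$, and $\x=\col[x_1,\dots,x_N]$. For a fixed $n\le\min_in_i$, let $S_ix_i$ be the vector of the first $n$ components of $x_i$, and let $S=\operatorname{diag}(S_1,\dots,S_N)$. The partial-consensus matrix of \cite{Xia} is $K_n=S^T(L\otimes I_n)S$, that is,
\[
(K_n\x)_i=S_i^T\sum_ja_{ij}(S_ix_i-S_jx_j).
\]

\begin{lemma}[cf.\ \cite{Xia}]\label{lem:K}
$K_n$ is symmetric and $\|K_n\|\le\|L\|$. If the graph is connected, then $K_n\x=0$ if and only if $S_ix_i=S_jx_j$ for all $i,j$.
\end{lemma}
\begin{IEEEproof}
Use $\|S\|=1$ and $\x^TK_n\x=\frac12\sum_{i,j}a_{ij}\|S_ix_i-S_jx_j\|^2$.
\end{IEEEproof}

\subsection{Projection and nonsmooth analysis}

The conjugate of a function $\varphi$ is $\varphi^*(y)=\sup_x\{\ip yx-\varphi(x)\}$. For a nonempty closed convex set $E$, let $P_E$ be the projection onto $E$, and let
\[
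H_E(y)=\min_u\left\{\dist(u,E)+\tfrac12\|u-y\|^2\right\}
\]
be the Moreau envelope of the distance to $E$. This function is convex, nonnegative and differentiable, and it vanishes exactly on $E$. Both $H_E$ and its gradient are $1$-Lipschitz, and
\begin{equation}\label{eq:H}
\nabla H_E(y)=\sat\big(y-P_E(y)\big).
\end{equation}
These standard facts can be found in \cite{BC}.

Our vector field is discontinuous at its equilibria. We use the Krasovskii notion of solution, which includes the Carath\'eodory and Filippov notions.

\begin{definition}\label{def:traj}
Let $\mathcal X$ be a closed subset of a Euclidean space and let $\mathcal F$ be a bounded vector field on $\mathcal X$. A \emph{trajectory} is a locally absolutely continuous curve $\omega$ in $\mathcal X$, defined on an interval that starts at $0$, such that for almost every $t$
\[
\dot\omega(t)\in\bigcap_{s>0}\overline{\operatorname{conv}}\,\{\mathcal F(\omega'):\omega'\in\mathcal X,\ \|\omega'-\omega(t)\|<s\}.
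\]
An \emph{equilibrium} is the value of a constant trajectory on $[0,\infty)$.
\end{definition}

\begin{remark}\label{rem:traj}
Suppose that $\ip{\alpha(\omega)}{\mathcal F(\omega)}\le\beta(\omega)$ on $\mathcal X$, with $\alpha$ and $\beta$ continuous. It follows from the definition that $\ip{\alpha(\omega)}{\dot\omega}\le\beta(\omega)$ almost everywhere (a.e.) along every trajectory. Moreover, a locally uniform limit of trajectories is a trajectory, because the inclusion is bounded and upper semicontinuous with compact convex values \cite[Sec.~1.4]{AC}.
\end{remark}

\subsection{Length of almost self-contracted curves}

For $e\equiv0$, the next lemma is the length estimate for self-contracted curves \cite{MP,DDDL}. The general case can also be deduced from the theorem for arbitrary norms in \cite{ST}. We give a direct proof that adapts the arguments of \cite{MP,DDDL,DDD}.

\begin{lemma}\label{lem:length}
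Let $z:[0,t_1]\to\R^d$ and $e:[0,t_1]\to\R$ be Lipschitz, with $e$ nondecreasing and $e(0)=0$. Suppose that
\begin{equation}\label{eq:sc}
\|z(s)-z(u)\|\le\|z(t)-z(u)\|+e(s)-e(t)\qquad\text{whenever }t\le s\le u.
\end{equation}
Let $\Delta$ be the diameter of $z([0,t_1])$. Then
\[
\int_0^{t_1}\|\dot z\|\,dt\le C_d\big(\Delta+e(t_1)\big),
\]
where $C_d$ depends only on $d$.
\end{lemma}
\begin{IEEEproof}
Put $M=2(d+1)$ and $\gamma=M^{-1/2}$. Let $\mathcal W$ be a finite $\gamma/4$-net contained in the ball of radius $2$ about the origin. For $w\in\mathcal W$, define
\[
h_w(t)=\ip w{z(t)}-2Me(t),\qquad \bar h_w(t)=\max_{t\le u\le t_1}h_w(u).
\]
Each $\bar h_w$ is Lipschitz and nonincreasing, and
\begin{equation}\label{eq:var}
\bar h_w(0)-\bar h_w(t_1)\le2\Delta+2Me(t_1).
\end{equation}

Fix $t\in(0,t_1)$ at which $z$, $e$ and all $\bar h_w$ are differentiable and $\dot z(t)\ne0$. Call a time $u>t$ \emph{far} if $\|z(u)-z(t)\|>M(e(u)-e(t))$. For far times $s\le u$, set $a=z(s)-z(t)$ and $b=z(u)-z(t)$. By \eqref{eq:sc}, $\|a-b\|\le\|b\|+\|a\|/M$. Squaring gives
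\[
\ip ab\ge-\|a\|\|b\|/M.
\]
Let $U$ be the closure of the set of unit vectors in the directions $z(u)-z(t)$ with $u$ far. Any two elements of $U$ have inner product at least $-1/M$.

If $U\neq\emptyset$, let $\zeta$ be the point of least norm in its convex hull. By Carath\'eodory's theorem, $\zeta$ is a convex combination of $d+1$ elements of $U$, with weights $\alpha_k$. Hence
\[
\|\zeta\|^2\ge\sum_k\alpha_k^2-\frac1M\ge\frac1{d+1}-\frac1M=\gamma^2.
\]
Since $\ip\zeta a\ge\|\zeta\|^2$ for $a\in U$, the unit vector $w_0=-\zeta/\|\zeta\|$ satisfies $\ip{w_0}a\le-\gamma$ on $U$. If $U=\emptyset$, let $w_0$ be any unit vector.

Choose the sign in $w_1=w_0\pm\frac\gamma2\dot z(t)/\|\dot z(t)\|$ so that $|\ip{w_1}{\dot z(t)}|\ge\frac\gamma2\|\dot z(t)\|$, and take $w\in\mathcal W$ with $\|w-w_1\|\le\gamma/4$. Then $\|w-w_0\|<\gamma$, and
\[
|\ip w{\dot z(t)}|\ge\tfrac\gamma4\|\dot z(t)\|,\qquad \ip wa\le0\quad\text{for }a\in U.
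\]
The second inequality gives $h_w(u)\le h_w(t)$ for far $u$. The same holds for all other $u>t$, because $\|w\|\le2$. Thus $\bar h_w(t)=h_w(t)$. As $\bar h_w\ge h_w$ everywhere, the two functions have the same derivative at $t$. Therefore
\[
\tfrac\gamma4\|\dot z(t)\|\le2M\dot e(t)-\sum_{w\in\mathcal W}\frac{d}{dt}\bar h_w(t).
\]
This inequality is trivial when $\dot z(t)=0$, so it holds a.e. Integrating it and using \eqref{eq:var} proves the lemma.
\end{IEEEproof}

\section{Main Results}

The DPCO problem is
\begin{equation}\label{P}
\begin{aligned}
\min\ &F(\x)=\sum_{i=1}^Nf_i(x_i)\\
\text{s.t. }&S_ix_i=S_jx_j,\quad g_i(x_i)\le0,\quad x_i\in\Omega_i,\qquad i,j=1,\dots,N,
\end{aligned}
\end{equation}
where $f_i:\R^{n_i}\to\R$, $g_i:\R^{n_i}\to\R^{m_i}$ and $\Omega_i$ are known only to agent $i$. With $G=\col[g_1,\dots,g_N]$ and $\Omega=\prod_i\Omega_i$, the network of \cite{Xia} is
\begin{equation}\label{old}
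\left\{\begin{aligned}
\dot\x&\in2\delta\big[P_\Omega\big(\x-\partial F(\x)-\partial G(\x)[\mu+G(\x)]_+-K_n\lambda-K_n\x\big)-\x\big],\\
\dot\lambda&=K_n\x,\qquad\dot\mu=\delta\big([\mu+G(\x)]_+-\mu\big),
\end{aligned}\right.
\end{equation}
where $\delta=\|K_n\|+1$ and $[\cdot]_+$ is the componentwise positive part.

We replace this saddle-point flow by a descent flow. Let $X_i=\{x\in\Omega_i:g_i(x)\le0\}$. Let $\varphi_i$ equal $f_i$ on $X_i$ and $+\infty$ elsewhere, and define the private epigraph
\[
E_i=\{(x,y,s)\in\R^{n_i}\times\R^{n_i}\times\R:\ \varphi_i(x)+\varphi_i^*(y)\le s\}.
\]
Agent $i$ holds $z_i=\col[x_i,\lambda_i,\tau_i]\in\R^{2n_i+1}$. The vector $\lambda_i$ is a multiplier for the consensus constraint, and the scalars $\tau_i$ distribute the duality gap among the agents. For $z=\col[z_1,\dots,z_N]\in\R^d$, where $d=\sum_i(2n_i+1)$, define
\begin{equation}\label{eq:Psi}
\Psi(z)=\sum_{i=1}^N\Big[H_{E_i}(y_i)+H_{\{0\}}\big((K_n\x)_i\big)\Big],\qquad y_i=\big(x_i,\,-(K_n\lambda)_i,\,(L\tau)_i\big).
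\end{equation}
Let $Z=\{z:\Psi(z)=0\}$ and $\xi=\nabla\Psi(z)$, with blocks $\xi_i=\nabla_{z_i}\Psi(z)$.

Each agent also holds a scalar $\eps_i\in[0,1]$, and computes
\[
b_i=\max_{j\in\mathcal N_i}\eps_j,\qquad\rho_i=\max\{\|\xi_i\|,b_i\}.
\]
The proposed algorithm, on the state space $\mathcal X=\R^d\times[0,1]^N$, is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\dot z_i&=-\xi_i/\rho_i,\\
\dot\eps_i&=1-\eps_i/\rho_i-\sqrt{\eps_i},
\end{aligned}\right.\qquad i=1,\dots,N,
\end{equation}
where both right-hand sides are set to zero if $\rho_i=0$. By \eqref{eq:H}, the gradient has the coupling form
\begin{equation}\label{eq:layers}
\begin{aligned}
(p_i,q_i,r_i)&=\sat\big(y_i-P_{E_i}(y_i)\big),\qquad c_i=\sat\big((K_n\x)_i\big),\\
\xi_i&=\col\big[\,p_i+(K_nc)_i,\ -(K_nq)_i,\ (Lr)_i\,\big].
\end{aligned}
\end{equation}

Thus each RNN has two layers. The first receives $S_jx_j$, $S_j\lambda_j$ and $\tau_j$ from the neighbors. The second receives $S_jc_j$, $S_jq_j$, $r_j$ and $\eps_j$. There is no algebraic loop and no parameter to tune. The number $\rho_i$ is the time constant of the $i$th RNN. The term $1-\eps_i/\rho_i$ pulls the time constants of neighbors together, while $-\sqrt{\eps_i}$ lowers them whenever the speed limit allows.

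\begin{assumption}\label{as}\quad
\begin{enumerate}
\item (Convexity and connectivity) Each $\Omega_i$ is closed and convex, $f_i$ and the components of $g_i$ are convex, and the graph is connected.
\item (Consensus multiplier) There are a solution $\x^*$ of Problem \eqref{P} and a vector $\lambda^*$ such that $\x^*$ minimizes $F(\x)+\ip{\lambda^*}{K_n\x}$ over $\prod_iX_i$.
\end{enumerate}
\end{assumption}

Part 2) holds for every solvable problem with a Slater point, that is, a point $\bar\x\in\operatorname{int}\Omega$ with $G(\bar\x)<0$ and $K_n\bar\x=0$. Indeed, $\varphi(\x)=\sum_i\varphi_i(x_i)$ is then continuous at $\bar\x\in\ker K_n$, and the subdifferential sum rule \cite{BC} gives $0\in\partial\varphi(\x^*)+\operatorname{range}K_n$. Part 2) also follows from the Karush--Kuhn--Tucker (KKT) conditions on which the analysis of \cite{Xia} rests. It is strictly weaker than they are. For example, it holds for $n_i=1$, $\Omega_i=\R$, $f_i(x)=x$ and $g_i(x)=x^2$, where no KKT point exists.

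\begin{lemma}\label{lem:energy}
Let Assumption \ref{as} hold. Then $\Psi$ is convex and nonnegative, and both $\Psi$ and $\nabla\Psi$ are Lipschitz with constant $\Lambda=\sqrt N(1+2\|L\|)^2$. The set $Z$ is nonempty, and the $\x$-component of each of its points solves Problem \eqref{P}.
\end{lemma}
\begin{IEEEproof}
Each $\varphi_i$ is proper, closed and convex, so $E_i$ is nonempty, closed and convex. The linear maps $z\mapsto(y_i)_i$ and $z\mapsto K_n\x$ have norms at most $1+\|L\|$ and $\|L\|$. The first assertion now follows from the properties of $H_E$.

Let $z\in Z$. Then $K_n\x=0$ and
\begin{equation}\label{eq:gap}
\varphi_i(x_i)+\varphi_i^*\big(-(K_n\lambda)_i\big)\le(L\tau)_i,\qquad i=1,\dots,N.
\end{equation}
In particular $x_i\in X_i$, so $\x$ is feasible by Lemma \ref{lem:K}. For any feasible $\x'$, the definition of the conjugate gives
\[
\sum_i\varphi_i^*\big(-(K_n\lambda)_i\big)\ge-\ip{\lambda}{K_n\x'}-F(\x')=-F(\x').
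\]
Summing \eqref{eq:gap} therefore yields $F(\x)\le F(\x')$.

Finally, by part 2) of Assumption \ref{as}, $x_i^*$ minimizes $\varphi_i+\ip{(K_n\lambda^*)_i}{\cdot}$. Hence
\[
\varphi_i(x_i^*)+\varphi_i^*\big(-(K_n\lambda^*)_i\big)=-\ip{(K_n\lambda^*)_i}{x_i^*}.
\]
These $N$ numbers sum to $-\ip{\lambda^*}{K_n\x^*}=0$, so they are the entries of $L\tau^*$ for some $\tau^*$. Then $(\x^*,\lambda^*,\tau^*)$ is a point of $Z$.
\end{IEEEproof}

The next lemma shows that the deviation of \eqref{alg} from a true gradient curve is measured by the derivatives of the $\eps_i$, and so can be integrated. Along a trajectory, write
\[
\beps=\max_i\eps_i,\qquad\eta=\sum_{i=1}^N\big(\dot\eps_i+\sqrt{\eps_i}\big),\qquad V=\Psi(z)+\tfrac12\beps^{\,2}.
\]
We shall use repeatedly that, for almost every $t$, the derivative of a finite maximum of Lipschitz functions equals the derivative of each function attaining it.

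\begin{lemma}\label{lem:ineq}
Under Assumption \ref{as}, every trajectory of Algorithm \eqref{alg} has the following properties.
\begin{enumerate}
\item Almost everywhere, $\|\dot z_i\|\le1$, $|\dot\eps_i|\le1$, $\eta\ge0$ and $\dot V\le-\beps^{\,3/2}$.
\item For each $z'\in Z$,
\begin{equation}\label{eq:fejer}
\frac d{dt}\|z(t)-z'\|\le\sqrt N\,\eta(t)\quad\text{a.e.}
\end{equation}
For arbitrary $z'\in\R^d$, \eqref{eq:fejer} holds at almost every $t$ at which all $\eps_i(t)$ are positive and $\Psi(z')\le\Psi(z(t))$.
\item If $\eps_i(t_0)=0$ for some $i$ and some $t_0>0$, then $(z(t_0),\eps(t_0))\in Z\times\{0\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At a given state, let $(v_i,w_i)$ be the right-hand side of \eqref{alg}, and put $\eta_i=w_i+\sqrt{\eps_i}$. Whether or not $\rho_i$ vanishes,
\begin{equation}\label{eq:id}
\xi_i=-\rho_iv_i,\qquad\eps_i=(1-\eta_i)\rho_i,\qquad\|v_i\|\le1,\qquad0\le\eta_i\le1.
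\end{equation}

1) The first three bounds follow from \eqref{eq:id} and Remark \ref{rem:traj}. We claim that at every state
\begin{equation}\label{eq:V}
\ip\xi v+\eps_i\eta_i\le\beps-\eps_i,\qquad i=1,\dots,N.
\end{equation}
Indeed, $\ip\xi v=-\sum_j\rho_j\|v_j\|^2\le0$ and $\eps_i\eta_i\le\rho_i\eta_i=\rho_i-\eps_i$. If $\rho_i=b_i$, then $\rho_i\le\beps$ and \eqref{eq:V} follows. Otherwise $\|v_i\|=1$, so $\ip\xi v\le-\rho_i$ and \eqref{eq:V} follows again. By Remark \ref{rem:traj}, \eqref{eq:V} holds a.e.\ with $(\dot z,\dot\eps)$ in place of $(v,w)$. Choosing $i$ with $\eps_i=\beps$ gives $\dot V\le-\beps^{\,3/2}$.

2) Let $\bar\rho=\max_i\rho_i$, and suppose first that $\bar\rho>0$. If $j$ is a neighbor of $i$, then $\rho_i\ge\eps_j=(1-\eta_j)\rho_j$. Multiply these inequalities along a simple path from an agent attaining $\bar\rho$ to agent $i$. This gives
\[
\frac{\rho_i}{\bar\rho}\ge\prod_{j=1}^N(1-\eta_j)\ge1-\sum_{j=1}^N\eta_j.
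\]
Since $v_i+\xi_i/\bar\rho=(1-\rho_i/\bar\rho)v_i$, we obtain $\|v+\xi/\bar\rho\|\le\sqrt N\sum_j\eta_j$. If $\Psi(z')\le\Psi(z)$, convexity gives $\ip\xi{z-z'}\ge0$, and hence
\begin{equation}\label{eq:point}
\ip v{z-z'}\le\sqrt N\,\|z-z'\|\sum_j\big(w_j+\sqrt{\eps_j}\big).
\end{equation}
If $\bar\rho=0$, both sides of \eqref{eq:point} vanish.

For $z'\in Z$, \eqref{eq:point} holds at every state, so Remark \ref{rem:traj} transfers it to trajectories. Where all $\eps_i$ are positive, the vector field is continuous and $(\dot z,\dot\eps)=(v,w)$, so \eqref{eq:point} applies directly. In both cases, division by $\|z-z'\|$ gives \eqref{eq:fejer}. On the set of times where $z(t)=z'$, the left side of \eqref{eq:fejer} is zero a.e.

3) Suppose that $\rho_i(t_0)>0$. Then $w_i$ is continuous near the state at time $t_0$ and equals $1$ there. So $\dot\eps_i\ge1/2$ a.e.\ just before $t_0$, which is impossible because $\eps_i\ge0$ and $\eps_i(t_0)=0$. Thus $\rho_i(t_0)=0$. This means that $\xi_i(t_0)=0$ and $\eps_j(t_0)=0$ for every neighbor $j$. Repeating the argument across the connected graph gives $\eps(t_0)=0$ and $\nabla\Psi(z(t_0))=0$. Hence $z(t_0)$ minimizes $\Psi$, whose minimum is zero by Lemma \ref{lem:energy}.
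\end{IEEEproof}

\begin{theorem}\label{th:eq}
Let Assumption \ref{as} hold. The set of equilibria of Algorithm \eqref{alg} is $Z\times\{0\}$, and a trajectory that reaches this set is constant afterwards. From each initial state in $\mathcal X$ there is a trajectory on $[0,\infty)$. It is unique if all $\eps_i(0)$ are positive.
\end{theorem}
\begin{IEEEproof}
On a constant trajectory, part 1) of Lemma \ref{lem:ineq} gives $\eps=0$, and part 3) then gives $z\in Z$. Conversely, the vector field vanishes on $Z\times\{0\}$. If a trajectory is in this set at time $t_0$, then $V(t_0)=0$, so $V=0$ and $\eps=0$ from then on. Hence $\eta=0$ a.e.\ after $t_0$, and \eqref{eq:fejer} with $z'=z(t_0)$ shows that $z$ is constant.

On $\R^d\times(0,\infty)^N$ the formulas \eqref{alg} are locally Lipschitz, and $\dot\eps_i<0$ when $\eps_i=1$. So, if all $\eps_i(0)$ are positive, there is a unique classical solution in $\mathcal X$. Its speed is bounded. It therefore either exists forever, or has a limit at a finite time at which some $\eps_i$ vanishes. By part 3) of Lemma \ref{lem:ineq} this limit is an equilibrium, and the only continuation is the constant one.

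For other initial states, approximate $\eps(0)$ by positive vectors and apply the Arzel\`a--Ascoli theorem and Remark \ref{rem:traj}.
\end{IEEEproof}

Lemma \ref{lem:energy} and Theorem \ref{th:eq} show that every equilibrium yields a solution of Problem \eqref{P}. It remains to show that an equilibrium is reached. We first bound the elapsed time by the length of the trajectory. We then bound this length by a sublinear function of the elapsed time.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold. There is a constant $C$, depending only on $d$, $N$ and $\|L\|$, with the following property. Take any trajectory of Algorithm \eqref{alg} on $[0,\infty)$, from any initial state, and put
\[
R=\dist(z(0),Z),\qquad D=R+\beps(0)\le R+1.
\]
\begin{enumerate}
\item The states and velocities are bounded: $\|z(t)-z(0)\|\le C\sqrt N(D+\sqrt D)$ for all $t$, and $\|\dot z_i\|\le1$ and $|\dot\eps_i|\le1$ a.e.
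\item There is a time $T$ with
\begin{equation}\label{eq:T}
R/\sqrt N\le T\le C\big(D+\sqrt D\big)
\end{equation}
such that the trajectory is constant on $[T,\infty)$ and $\x(T)$ is an exact solution of Problem \eqref{P}.
\item Each agent detects this time: $\eps_i(t)>0$ for $0<t<T$, and $\eps_i(T)=0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $T\in[0,\infty]$ be the first time at which the trajectory meets the closed set $Z\times\{0\}$. The case $T=0$ is trivial, so let $T>0$. By part 3) of Lemma \ref{lem:ineq}, all $\eps_i$ are positive on $(0,T)$, and \eqref{alg} holds there in the classical sense. Fix $t_1\in(0,T)$.

\emph{Step 1: the time is bounded by the length.} Define
\[
J(t)=\max_{\|u_1\|,\dots,\|u_N\|\le1}\ \sum_{i=1}^N\Big(2\ip{\xi_i(t)}{u_i}-b_i(t)\|u_i\|^2\Big),\qquad W=\max\{J,\beps\}.
\]
The functions $\xi_i$ and $b_i$ are Lipschitz in $t$, and hence so are $J$ and $W$. For $t\in(0,T)$, the maximum is attained at $u_i=\xi_i/\rho_i=-\dot z_i(t)$. With these $u_i$ frozen, the sum is a function of time that touches $J$ from below at $t$. Therefore, a.e.\ on $(0,T)$,
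\[
\dot J=-2\ip{\dot\xi}{\dot z}-\sum_i\dot b_i\|\dot z_i\|^2.
\]
Monotonicity of $\nabla\Psi$ gives $\ip{\dot\xi}{\dot z}\ge0$. Also $\dot\eps_j\ge-\sqrt{\beps}$ for every $j$, so $\dot b_i\ge-\sqrt{\beps}$. Thus
\begin{equation}\label{eq:J}
\dot J\le\sqrt{\beps}\,\|\dot z\|^2.
\end{equation}
We claim that
\begin{equation}\label{eq:W}
\frac d{dt}\,2\sqrt W\le2\|\dot z\|^2-1\quad\text{a.e. on }(0,T).
\end{equation}

Suppose that $J<\beps$, and take $i$ with $\eps_i=\beps$, so that $b_i=\beps$. The definition of $J$ gives $J\ge2\|\xi_i\|-\beps$, whence $\|\xi_i\|<\beps$. So $\rho_i=\eps_i$ and $\dot\eps_i=-\sqrt{\beps}$. Since $W=\beps$, the left side of \eqref{eq:W} equals $-1$.

Suppose that $J\ge\beps$. Then $\|\dot z\|\ge1$, for otherwise $\rho_i=b_i$ for all $i$ and $J=\sum_ib_i\|\dot z_i\|^2<\beps$. Since $W=J$, \eqref{eq:J} shows that the left side of \eqref{eq:W} is at most $\|\dot z\|^2\le2\|\dot z\|^2-1$. This proves the claim.

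The function $\sqrt W$ is locally Lipschitz on $(0,T)$ and continuous at $0$. Integrating \eqref{eq:W} and using $\|\dot z\|\le\sqrt N$, we get
\begin{equation}\label{eq:time}
t_1\le2\sqrt{W(0)}+2\sqrt N\int_0^{t_1}\|\dot z\|\,dt.
\end{equation}

\emph{Step 2: the length is sublinear in the time.} Let $e(t)=\sqrt N\int_0^t\eta\,ds$. This function is Lipschitz and nondecreasing. Part 1) of Lemma \ref{lem:ineq} gives
\[
\beps(t_1)\le\sqrt{2V(0)},\qquad\int_0^{t_1}\beps^{\,3/2}\,dt\le V(0).
\]
By the definition of $\eta$ and H\"older's inequality,
\begin{equation}\label{eq:e}
e(t_1)\le N^{3/2}\Big(\beps(t_1)+\int_0^{t_1}\sqrt{\beps}\,dt\Big)\le N^{3/2}\Big(\sqrt{2V(0)}+V(0)^{1/3}t_1^{2/3}\Big).
\end{equation}

On $(0,T)$ we have $\frac d{dt}\Psi(z)=-\sum_i\rho_i\|\dot z_i\|^2\le0$. So, for each $u\le t_1$, inequality \eqref{eq:fejer} applies on $(0,u)$ with $z'=z(u)$. Integrating it from $t$ to $s$ gives \eqref{eq:sc}. Applying \eqref{eq:fejer} with $z'=P_Z(z(0))$ shows that $z([0,t_1])$ has diameter at most $2R+2e(t_1)$. Lemma \ref{lem:length} now yields
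\begin{equation}\label{eq:len}
\int_0^{t_1}\|\dot z\|\,dt\le C_d\big(2R+3e(t_1)\big).
\end{equation}

\emph{Step 3: conclusion.} Both $\Psi$ and $\nabla\Psi$ vanish on $Z$, so Lemma \ref{lem:energy} gives $\Psi(z(0))\le\Lambda R$ and $\|\xi(0)\|\le\Lambda R$. Hence $V(0)\le\Lambda D$ and $W(0)\le2\sqrt N\Lambda D$. Combining \eqref{eq:time}--\eqref{eq:len}, we find $C_1$, depending only on $d$, $N$ and $\Lambda$, such that
\[
t_1\le C_1\big(D+\sqrt D\big)+C_1D^{1/3}t_1^{2/3}.
\]
By Young's inequality, the last term is at most $\frac23t_1+\frac13C_1^3D$. Thus $t_1\le C(D+\sqrt D)$ with $C=3C_1+C_1^3$. As $t_1<T$ was arbitrary, $T$ is finite and satisfies the upper bound in \eqref{eq:T}.

By Theorem \ref{th:eq} the trajectory is constant after $T$, and by Lemma \ref{lem:energy} the point $\x(T)$ solves Problem \eqref{P}. Finally, $\|\dot z\|\le\sqrt N$ gives $R\le\sqrt N\,T$ and $\|z(t)-z(0)\|\le\sqrt N\,T$ for all $t$. Together with Lemma \ref{lem:ineq}, this proves 1)--3).
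\end{IEEEproof}

\begin{remark}
The lower bound in \eqref{eq:T} holds for every curve from $z(0)$ to $Z$ with $\|\dot z_i\|\le1$, even one planned with full knowledge of the problem. For $R\ge1$, the upper bound is at most $4CR$. In that range, Algorithm \eqref{alg} reaches $Z$ in minimum time up to a factor that does not depend on $f_i$, $g_i$ or $\Omega_i$. Part 1) and the monotonicity of $V$ also show that every equilibrium is Lyapunov stable.
\end{remark}

If the agents share a clock and the speed limit is relaxed, any deadline can be met with a gain that stays bounded.

\begin{corollary}
Let Assumption \ref{as} hold and let $T_0>0$. Multiply the right-hand side of \eqref{alg} by $\kappa(t)=T_0^2/(T_0-t)^2$, start with all $\eps_i(0)>0$, and let agent $i$ stop when $\eps_i=0$. Then all agents stop at a solution of Problem \eqref{P} at the same time, strictly before $T_0$. Until then, $\kappa(t)\le\big(1+C(D+\sqrt D)/T_0\big)^2$.
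\end{corollary}
\begin{IEEEproof}
The change of time $s=T_0t/(T_0-t)$ gives back \eqref{alg}. The agents therefore stop at $t=T_0T/(T_0+T)$, where $\kappa=(1+T/T_0)^2$.
\end{IEEEproof}

\begin{remark}\label{rem:cost}
Algorithm \eqref{alg} uses $P_{E_i}$, whereas \eqref{old} uses subgradients and $P_{\Omega_i}$. The projection $P_{E_i}$ involves only the data of agent $i$, but it is in general more expensive. As with any epigraph, it reduces to proximal maps and a scalar search. Here the maps are $\prox_{s\varphi_i}$ and $\prox_{s\varphi_i^*}$, and Moreau's identity expresses the second through $\prox_{\varphi_i/s}$ \cite{BC}.

For conic programs no new activation function is needed. Suppose that $f_i(x)=\alpha_i^Tx$, $g_i(x)=A_ix-\beta_i$, that $\Omega_i$ is a closed convex cone with dual cone $\Omega_i^*$, and that a KKT point exists. Add a variable $\mu_i$ to $z_i$, and let $\Psi$ be the sum of the functions $H_E$ associated with the conditions
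\[
\begin{gathered}
x_i\in\Omega_i,\qquad A_ix_i\le\beta_i,\qquad(K_n\x)_i=0,\qquad\mu_i\ge0,\\
\alpha_i+A_i^T\mu_i+(K_n\lambda)_i\in\Omega_i^*,\qquad\alpha_i^Tx_i+\beta_i^T\mu_i\le(L\tau)_i.
\end{gathered}
\]
These conditions imply $F(\x)\le-\sum_i\beta_i^T\mu_i\le F(\x')$ for every feasible $\x'$, and a KKT point satisfies them for a suitable $\tau$. So Lemma \ref{lem:energy} holds, with $\Lambda$ depending also on the norms of $A_i$, $\alpha_i$ and $\beta_i$. The later proofs use no other property of $\Psi$, so Theorem \ref{th:main} holds with $C$ depending on $d$, $N$ and $\Lambda$. Since $y-P_{\Omega_i^*}(y)=-P_{\Omega_i}(-y)$, the only projections required are $P_{\Omega_i}$ and $[\cdot]_+$, as in \eqref{old}. This covers linear, second-order cone and semidefinite programs.
\end{remark}

\section{Illustrative Examples}

Both examples are worked out analytically. They have $N=2$, $a_{12}=1$, $n_i=n$, $\Omega_i=\R^n$ and $g_i\equiv-1$, so Slater's condition holds. In \eqref{old} we have $\delta=3$, and we take $\mu(0)=0$, which gives $\mu\equiv0$. In both examples $0\in Z$.

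\begin{example}[a flat minimum]
Let $n=1$ and $f_1=f_2=f$, where $f(x)=\int_0^{|x|}e^{-1/s}\,ds$. This function is smooth and convex, with unique minimizer $0$. Start from $x_1=x_2=1$ and $\lambda=0$. Under \eqref{old}, both agents follow $\dot x=-6e^{-1/x}$, so $x(t)$ decays like $1/\ln t$.

A fractional-power flow of the type in \cite{GP} becomes $\dot x=-k_1e^{-\alpha/x}-k_2e^{-\beta/x}$ for $x>0$, with positive constants. Its right-hand side is Lipschitz near $0$, so it never reaches the minimizer either. Algorithm \eqref{alg} with $\tau(0)=0$ has $R\le\sqrt2$, and it stops at $x_1=x_2=0$ by time $4C$.
\end{example}

\begin{example}[rescaling \eqref{old} is not enough]
Let $n=2$ and, for $k,\theta>0$, let
\[
f_1(x_1)=\tfrac k2(x_{12}-\theta x_{11})^2,\qquad f_2(x_2)=\tfrac k2(x_{22}+\theta x_{21})^2.
\]
The unique solution is $\x=0$. The subspace of states $x_1=(u,v)$, $x_2=(u,-v)$, $\lambda_1=-\lambda_2=(0,w)$ is invariant under \eqref{old}. On it,
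\[
\dot u=6k\theta(v-\theta u),\qquad\dot v=-6k(v-\theta u)-12(v+w),\qquad\dot w=2v.
\]
The characteristic polynomial is
\[
s^3+12s^2+24s+6k\big[(1+\theta^2)s^2+12\theta^2s+24\theta^2\big].
\]
As $k\to\infty$, two of its roots tend to those of the bracket. For small $\theta$, the latter are complex, with real part $-6\theta^2/(1+\theta^2)$ and squared modulus $24\theta^2/(1+\theta^2)$. Taking $\theta$ small and then $k$ large, we obtain an eigenvalue $s$ for which
\[
\sigma=\exp\big(\pi\operatorname{Re}s/|\operatorname{Im}s|\big)<1
\]
is arbitrarily close to $1$.

Start from a unit vector $(\x,\lambda)$ in the corresponding real invariant plane. Each half-period multiplies the state by $-\sigma$, so the trajectory has length at least $(1+\sigma)/(1-\sigma)$. Hence, under any fixed speed limit, a reparametrization of \eqref{old} needs an arbitrarily long time to come to rest, although the graph, the dimension and the initial distance are fixed. From the same point, with $\tau(0)=0$, Algorithm \eqref{alg} has $R\le1$ and stops by time $4C$ for all $k$ and $\theta$.
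\end{example}

\section{Conclusions}

A time-invariant network of RNNs has been shown to solve, in finite time and at bounded speed, every convex DPCO problem that has a solution and a multiplier for its consensus constraint. The network needs no global parameter, and its settling time is at most a constant times one plus the initial distance, uniformly in the costs and constraints. The constant obtained from Lemma \ref{lem:length} grows like $d^{O(d)}$, and the result is a continuous-time statement that does not imply finite termination of a discretization. It remains open whether the constant can be made polynomial in $d$, and whether the same guarantee is possible for general data with subgradients in place of $P_{E_i}$.

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, 2009.
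\bibitem{Xia} Z. Xia, Y. Liu, J. Qiu, Q. Ruan, and J. Cao, ``A RNNs-based algorithm for decentralized-partial-consensus constrained optimization,'' arXiv:2103.11659, 2021.
\bibitem{TH} D. W. Tank and J. J. Hopfield, ``Simple `neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit,'' \emph{IEEE Trans. Circuits Syst.}, vol. 33, no. 5, 1986.
\bibitem{LYW} Q. Liu, S. Yang, and J. Wang, ``A collective neurodynamic approach to distributed constrained optimization,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 28, no. 8, 2017.
\bibitem{ZYH} X. Zeng, P. Yi, and Y. Hong, ``Distributed continuous-time algorithm for constrained convex optimizations via nonsmooth analysis approach,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 10, 2017.
\bibitem{CLXH} G. Chen, W. Li, G. Xu, and Y. Hong, ``Distributed mirror descent algorithm with Bregman damping for nonsmooth constrained optimization,'' arXiv:2108.12136, 2021.
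\bibitem{LZLH} W. Li, X. Zeng, S. Liang, and Y. Hong, ``Exponentially convergent algorithm design for constrained distributed optimization via non-smooth approach,'' arXiv:2001.00509, 2020.
\bibitem{HHXF} X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, ``Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption,'' arXiv:2605.18236, 2026.
\bibitem{FNQ} M. Forti, P. Nistri, and M. Quincampoix, ``Generalized neural network for nonsmooth nonlinear programming problems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 51, no. 9, 2004.
\bibitem{LW} Q. Liu and J. Wang, ``Finite-time convergent recurrent neural network with a hard-limiting activation function for constrained optimization with piecewise-linear objective functions,'' \emph{IEEE Trans. Neural Netw.}, vol. 22, no. 4, 2011.
\bibitem{Cortes} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, no. 11, 2006.
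\bibitem{RB} O. Romero and M. Benosman, ``Finite-time convergence in continuous-time optimization,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2020.
\bibitem{GP} K. Garg and D. Panagou, ``Fixed-time stable gradient flows: Applications to continuous-time optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 5, 2021.
\bibitem{GBGB} K. Garg, M. Baranwal, R. Gupta, and M. Benosman, ``Fixed-time stable proximal dynamical system for solving MVIPs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 8, 2023.
\bibitem{LRF} P. Lin, W. Ren, and J. A. Farrell, ``Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 5, 2017.
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
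\bibitem{Leung} Y. Leung, K.-Z. Chen, Y.-C. Jiao, X.-B. Gao, and K. S. Leung, ``A new gradient-based neural network for solving linear and quadratic programming problems,'' \emph{IEEE Trans. Neural Netw.}, vol. 12, no. 5, 2001.
\bibitem{MSK} R. Murray, B. Swenson, and S. Kar, ``Revisiting normalized gradient descent: Fast evasion of saddle points,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.
\bibitem{MP} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{J. Geom. Anal.}, vol. 25, 2015.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
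\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{ST} E. Stepanov and Y. Teplitskaya, ``Self-contracted curves have finite length,'' \emph{J. London Math. Soc.}, vol. 96, 2017.
\bibitem{DDD} A. Daniilidis, R. Deville, and E. Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' \emph{J. Optim. Theory Appl.}, vol. 182, 2019.
\end{thebibliography}

\end{document}
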